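# SHARP LIMITS FOR SOLVING AN OBSTACLE PROBLEM WITH AN INTERVAL M-MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work we determine how well the weighted mid-point/width formulation of a discretized obstacle problem with interval coefficients can be solved. We assume that the obstacle is zero, that the entries of the load and of the symmetric system matrix range over independent intervals, and that every matrix so obtained is a positive-definite M-matrix. Let $\lambda$ be the weight of the mid-point. The resulting Linear Complementarity Problem (LCP) has been asserted to have a unique solution for every $\lambda>0$. We prove that this holds for all such data exactly when $\lambda\ge1/4$. For each fixed rational $\lambda\in(0,1/4)$ the optimal value is NP-hard to compute, even when the lower matrix is the five-point Laplacian. We then propose a semidefinite method which approximates the optimal value within the factor $(1+o(1))/(4e\lambda\ln(1/\lambda))$ as $\lambda\to0$. If $\mathrm P\ne\mathrm{NP}$, the best polynomial-time factor is $1+\Theta\big((1-4\lambda)/(\lambda\ln(1/\lambda))\big)$ throughout $0<\lambda<1/4$. If the Unique Games Conjecture also holds, the constant $1/(4e)$ is optimal.

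**1. Introduction.** Discretizations of obstacle problems in mechanics and finance often produce quadratic programs with sparse, positive-definite M-matrices (see, for example, [10, 20]). When only the ranges of the coefficients are known, the discrete problem takes the form

$$\min_{x\in\mathbb R^n}\ F(x,p)=\tfrac12x^\top A(p)x-b^\top(p)x\quad\text{subject to } x\le0, \tag{1}$$

where $p$ is a vector of intervals. The cost of $x$ is then an interval, with mid-point $F_C(x)$ and half-width $F_W(x)$. Using the order relations of [12], Wang [20] seeks Pareto optimal solutions from

$$\min_{x\le0}\ \Phi_\lambda(x)=\lambda F_C(x)+(1-\lambda)F_W(x),\qquad 0<\lambda\le1. \tag{2}$$

The KKT conditions of (2) are written there as an LCP and solved by an interior penalty method. Theorem 3.3 of [20] asserts that the LCP is uniquely solvable for every $\lambda>0$. A stated motivation is that general interval methods ignore the M-matrix structure.

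We ask how much any method can gain from that structure. We use the standard model of interval analysis, in which the entries vary independently, and we require every realization to be a positive-definite M-matrix. Let the length of each off-diagonal interval be at most $\omega\in(0,1]$ times the modulus of its left end-point. The choice $\omega=1$ imposes no further restriction. The answer depends only on

$$\kappa=\frac{\omega}{2\lambda}-1. \tag{3}$$

- If $\lambda\ge\omega/4$, that is, $\kappa\le1$, then unique solvability and the $O(\sqrt\mu)$ penalty rate of [20] hold.
- If $\lambda<\omega/4$, the LCP can have $3^{n/2}$ solutions, and a solution can be suboptimal by any factor below $\kappa^2$. Problem (2) is then NP-hard on the five-point stencil.
- If $\kappa>1$ and $\mathrm P\ne\mathrm{NP}$, the best polynomial-time approximation factor $\rho(\kappa)$ satisfies $\rho(\kappa)-1=\Theta\big((\kappa-1)/\ln(\kappa+1)\big)$.
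- If the Unique Games Conjecture also holds, then $\rho(\kappa)\sim\kappa/(2e\ln\kappa)$ as $\kappa\to\infty$.

The last two statements are our main result. A proof of the conjecture has been announced in the preprint [17]. We keep it as an explicit hypothesis, and without it our asymptotic bounds differ by a factor of two.

Nonconvex quadratic programming has been studied in many works. Its link with independent sets goes back to [16], and the general approximation results of [6, 21] measure the error against the whole range of the objective rather than its optimal value. Strongly polynomial algorithms for convex problems related to M-matrices are given in [18]. Box-constrained quadratic programs are polynomially solvable on forests and NP-hard at treewidth two [7], but that hardness theorem does not impose our matrix condition.

The closest work in technique concerns graphs. Our rounding is a smoothed, mean-preserving version of the Gaussian threshold rounding of Karger, Motwani and Sudan [13]. Our main lower bound uses the type of graph constructed by Dinur, Mossel and Regev [8]. Its analysis follows the treatment of bounded-degree independent sets by Austrin, Khot and Safra [1] and by Bhangale and Khot [5]. To our knowledge, neither the threshold $\omega/4$ nor the approximability of (2) has been determined before.

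Section 2 collects the results we quote. In Section 3 we formulate the problem and establish the threshold. Section 4 contains the approximation methods, and in Section 5 we construct test problems which show that they cannot be substantially improved.

**2. Preliminaries.** For an interval $[a_L,a_R]$ we put $a_C=(a_L+a_R)/2$ and $a_W=(a_R-a_L)/2$. Inequalities and absolute values of vectors and matrices are entrywise, while $\succeq$ is the semidefinite order. We write $t_+=\max(t,0)$, $[q]=\{1,\dots,q\}$ and $\mathbf 1=(1,\dots,1)^\top$. A *Stieltjes matrix* is a symmetric positive-definite matrix with nonpositive off-diagonal entries. Its inverse is nonnegative [3]. In complexity statements the data are rational, and $\lambda$ and $\omega$ are fixed rationals.

Let two standard Gaussian variables have correlation $-z$, where $0\le z<1$. Their joint density, divided by the product of their marginal densities, is

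$$M_z(a,b)=\frac1{\sqrt{1-z^2}}\exp\Big(-\frac{z^2(a^2+b^2)+2zab}{2(1-z^2)}\Big). \tag{4}$$

A *unique game* consists of a bipartite graph with sides $U_1,U_2$, a probability distribution on its edges whose marginal on $U_1$ is uniform, and a permutation $\pi_{uw}$ of $[m]$ for each edge $uw$. A labeling $\mathcal L:U_1\cup U_2\to[m]$ satisfies $uw$ if $\pi_{uw}(\mathcal L(u))=\mathcal L(w)$.

**Definition 2.1.** $\mathrm{UG}(\beta)$ is the following statement. For every sufficiently small $\delta>0$ there is an $m$ for which it is NP-hard to distinguish between two cases:

(Yes) some labeling satisfies all edges incident to a set $U'\subseteq U_1$ with $|U'|\ge(\beta-\delta)|U_1|$;

(No) every labeling satisfies edges of total probability at most $\delta$.

$\mathrm{UG}(1/2)$ is a theorem of Bhangale and Khot [5]. $\mathrm{UG}(1)$ is equivalent to the Unique Games Conjecture [14].

For $g:[q]^m\to[0,1]$, expand $g$ in a product orthonormal basis for the uniform measure, each factor basis containing the constant function. The influence $I_t^{\le k}(g)$ is the sum of the squared coefficients of those basis functions which depend on coordinate $t$ and on at most $k$ coordinates in all. It is convex in $g$ and at most $1$, and $\sum_tI_t^{\le k}(g)\le k$. The following is [8, Theorem 3.1] for the random walk on the complete graph.

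**Theorem 2.2** ([8]). *Let $q\ge3$ and $\varepsilon>0$. There are $\tau>0$ and $k$, independent of $m$, with the following property. Let the pairs $(\xi_t,\xi'_t)$, $t\in[m]$, be independent and uniform among ordered pairs of distinct elements of $[q]$. If $g:[q]^m\to[0,1]$ has $I^{\le k}_t(g)<\tau$ for all $t$, then*
$$\mathbb E\,g(\xi)g(\xi')\ge\Gamma(\mathbb Eg)-\varepsilon.$$
*Here $\Gamma(\nu)$ is the probability that two standard Gaussians with correlation $-1/(q-1)$ both lie below their $\nu$-quantile.*

**3. The weighted interval obstacle problem.** Let $A_L\le A_R$ be symmetric matrices and let $b_L\le b_R$. In (1), $A(p)$ ranges over all symmetric matrices in $[A_L,A_R]$, and $b(p)$ ranges independently over $[b_L,b_R]$. Writing $A_L=(a_{ij})$, we assume throughout that

$$A_L\text{ is a Stieltjes matrix},\qquad (A_R-A_L)_{ij}\le\omega|a_{ij}|\quad(i\ne j). \tag{5}$$

Let $\alpha>0$ be the least eigenvalue of $A_L$. Every realization has nonpositive off-diagonal entries and satisfies $z^\top A(p)z\ge|z|^\top A_L|z|\ge\alpha\|z\|_2^2$, as required in [20]. For $\omega=1$, (5) says exactly that every realization is a Stieltjes matrix.

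Put $y=-x\ge0$. The cost is smallest at $(A_L,b_L)$ and largest at $(A_R,b_R)$, whatever $y$ is. Since $\Phi_\lambda=\lambda F_L+F_W$, where $F_L$ is the left end-point of the cost, we have $\Phi_\lambda(-y)=-\frac\lambda2G(y)$ with

$$G(y)=2d^\top y-y^\top By,\qquad B=A_L+\frac{A_R-A_L}{2\lambda},\qquad d=-b_L-\frac{b_R-b_L}{2\lambda}.$$

Thus (2) amounts to finding $V=\max_{y\ge0}G(y)$. Up to scaling, $V$ is the improvement over the trivial decision $x=0$. The KKT conditions, which are the LCP of [20] up to sign and the factor $\lambda$, are

$$y\ge0,\qquad By-d\ge0,\qquad y^\top(By-d)=0. \tag{6}$$

By (3) and (5),

$$B_{ii}\ge a_{ii},\qquad -|a_{ij}|\le B_{ij}\le\kappa|a_{ij}|\quad(i\ne j). \tag{7}$$

We call $(A_L,B,d)$ a *$\kappa$-instance* if $A_L$ is a Stieltjes matrix and $B$ is symmetric and satisfies (7). Every $\kappa$-instance arises from data satisfying (5): take $A_R=A_L+2\lambda(B-A_L)$ and $b_L=b_R=-d$.

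For $y\ge0$ we have $y^\top By\ge\alpha\|y\|_2^2$, so $V$ is attained. Maximizing along rays gives

$$V=\max_{y\ge0,\ y\ne0}\frac{(d^\top y)_+^2}{y^\top By}\ \ge\ \max_i\frac{(d_i)_+^2}{B_{ii}}. \tag{8}$$

**Lemma 3.1.** *(a) For a $\kappa$-instance, after a positive diagonal scaling of the variables, $y^\top By$ is a nonnegative combination of the forms*

$$y_i^2,\qquad (y_i-y_j)^2,\qquad y_i^2+y_j^2+2\kappa y_iy_j. \tag{9}$$

*(b) Let $\kappa>0$ and let $B$ be symmetric with*

$$B\ge0,\qquad \kappa B_{ii}>\sum_{j\ne i}B_{ij}\quad\text{for all } i. \tag{10}$$

*Then $B$ and any $d$ form a $\kappa$-instance, with $a_{ii}=B_{ii}$ and $a_{ij}=-B_{ij}/\kappa$ for $i\ne j$.*

**Proof.** Let $s=A_L^{-1}\mathbf 1>0$ and replace $y_i$ by $s_iy_i$. This preserves (7), and the new $A_L$ has the positive row sums $s_i$. In the new variables,

$$y^\top By=\sum_i\Big(B_{ii}-\sum_{j\ne i}|a_{ij}|\Big)y_i^2+\sum_{i<j}|a_{ij}|\,(y_i^2+y_j^2+2k_{ij}y_iy_j)$$

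with $k_{ij}\in[-1,\kappa]$. The coefficients in the first sum are positive. Each bracket in the second is a convex combination of the last two forms in (9), which proves (a). In (b), $A_L$ is strictly diagonally dominant and (7) is immediate. ∎

The positive side of the threshold follows from the classical comparison argument for M-matrices.

**Theorem 3.2.** *Let $\lambda\ge\omega/4$. Then $B\succeq\alpha I$, and (6) has a unique solution $y^*$, which maximizes $G$ and is computable in polynomial time. For $\mu>0$, the penalty equations $\lambda(By-d)_i=\mu/y_i$ of [20] have a unique positive solution $y_\mu$, and*
$$\|y_\mu-y^*\|_2\le\sqrt{n\mu/(\alpha\lambda)}.$$

**Proof.** Since $\kappa\le1$, (7) gives $|B_{ij}|\le|a_{ij}|$ for $i\neq j$. Hence $z^\top Bz\ge|z|^\top A_L|z|\ge\alpha\|z\|_2^2$ for all $z$. The problem is therefore a strictly convex quadratic program, which is solvable in polynomial time [15]. The penalty equations characterize the minimizer of the strictly convex, coercive function $-\frac\lambda2G(y)-\mu\sum_i\ln y_i$ on $y>0$. Finally, by (6),

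$$\lambda(y_\mu-y^*)^\top B(y_\mu-y^*)=\mu\sum_i\Big(1-\frac{y_i^*}{y_{\mu,i}}\Big)-\lambda y_\mu^\top(By^*-d)\le n\mu.\qquad∎$$

**Theorem 3.3.** *Let $\lambda<\omega/4$. For every even $n$ there are data for which (6) has $3^{n/2}$ solutions. For all data, every solution $y$ of (6) satisfies $G(y)\ge V/\kappa^2$, and $\kappa^2$ cannot be replaced by a smaller constant.*

**Proof.** Take $1<k<\kappa$ and $B=\begin{pmatrix}1&k\\k&1\end{pmatrix}$, which satisfies (10). For $d=(1,1)^\top$ the solutions are $(1,0)$, $(0,1)$ and $(1,1)/(1+k)$. Direct sums give the first claim. For $d=(1,k)^\top$, both $(1,0)$ and $(0,k)$ are solutions, with values $1$ and $k^2$. Letting $k\to\kappa$ gives the last claim.

It remains to prove the bound. Each form $Q$ in (9) and its bilinear form satisfy $Q(y,z)\le\kappa\sqrt{Q(y)Q(z)}$ for $y,z\ge0$. For the first two forms this follows from the Cauchy–Schwarz inequality. For the third we use $Q(y,z)\le\kappa(y_i+y_j)(z_i+z_j)$ and $Q(y)\ge(y_i+y_j)^2$. Summing, and applying Cauchy–Schwarz again, we obtain

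$$y^\top Bz\le\kappa\sqrt{y^\top By\cdot z^\top Bz}.$$

Let $y$ solve (6) and let $z$ be optimal. Then $G(y)=y^\top By$ and $V=z^\top Bz=d^\top z$. Therefore $V\le y^\top Bz\le\kappa\sqrt{G(y)V}$. ∎

Thus the uniqueness assertion of [20] needs a restriction on $\lambda$. Its proof applies inequality (16) of that paper to a difference of two solutions, whereas the extremal parameters behind that inequality are chosen for a vector $x\le0$. We next show that below the threshold the difficulty lies in the problem itself.

**Theorem 3.4.** *For every fixed $\lambda<\omega/4$, computing $V$ is NP-hard. This remains true when $A_L$ is the five-point Dirichlet Laplacian on a square grid, with entries $4$ and $-1$, and only off-diagonal entries are uncertain.*

**Proof.** We reduce from the minimization of

$$H(\sigma)=\sum_{uv}J_{uv}\sigma_u\sigma_v+\sum_uh_u\sigma_u,\qquad\sigma_u=\pm1,$$

on an $m\times m$ grid with integer coefficients. This is NP-hard, essentially by [2], and we recall the reason. Maximum independent set is NP-hard for planar graphs of maximum degree three [9]. It amounts to minimizing $\sum_{uv}(1+\sigma_u)(1+\sigma_v)-2\sum_u(1+\sigma_u)$. A subdivision of such a graph can be drawn in a grid in polynomial time [19]. On each subdivided edge we keep the original coupling once, and give the other segments large negative couplings, which force equal spins.

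*Step 1. A tile with two optimal states.* Choose an integer $k\ge1$ and a rational $\varepsilon>0$ with $(1+\varepsilon)(1+1/k)\le\kappa$. Let $Z$ be the symmetric tridiagonal matrix of order $2k$ with zero diagonal and $Z_{i,i+1}=1$, except that $Z_{k,k+1}=1+1/k$. The vector $\phi_i=\min(i,2k+1-i)$ satisfies $Z\phi=2\phi$.

On a $2k\times2k$ tile put $W=Z\otimes I+I\otimes Z$ and $\psi=\phi\otimes\phi$. Then $W\psi=4\psi$, and so

$$v^\top(4I+W)v=\sum_{i<j}W_{ij}\psi_i\psi_j\Big(\frac{v_i}{\psi_i}+\frac{v_j}{\psi_j}\Big)^2.$$

Hence $4I+W\succeq0$, and its kernel is spanned by the entrywise product $\chi\psi$, where $\chi_i=\pm1$ is the checkerboard pattern. Define

$$E(y)=(y-\psi)^\top(4I+W)(y-\psi)+\varepsilon\,y^\top Wy.$$

Both terms are nonnegative for $y\ge0$, and both vanish at $y^\pm=\psi\pm\chi\psi$. We claim that there is an integer $C\ge1$, depending only on $k$ and $\varepsilon$, such that

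$$\min_\pm\|y-y^\pm\|_\infty\le C\sqrt{E(y)}\qquad(y\ge0). \tag{11}$$

Indeed, the first term of $E$ gives $y=\psi+t\chi\psi+O(\sqrt E)$ for some real $t$. The second gives $y_iy_j=O(E)$ on any fixed edge $ij$, so one of its ends, say $i$, has $y_i=O(\sqrt E)$. Thus $|1+t\chi_i|=O(\sqrt E)$, and (11) follows.

*Step 2. Coupling the tiles.* Partition a $2km\times2km$ grid into tiles, one for each spin $u$, and let $y^u$ be the restriction of $y$ to tile $u$. At a corner $i$ of that tile $\psi_i=1$. Hence $\chi_i(y_i-1)=\sigma_u$ when $y^u=y^{\sigma_u}$.

Obtain $P(y)$ from $H(\sigma)$ by replacing each occurrence of a spin with such an expression. In the term $J_{uv}\sigma_u\sigma_v$ we use two corners that are adjacent in the grid. Put

$$M=1+\sum|J_{uv}|+\sum|h_u|,\qquad \eta=\frac1{4C^2M^2},\qquad Q(y)=\sum_uE(y^u)+\eta P(y).$$

Then $Q=Q(0)-G$ for suitable $B$ and $d$. The matrix $B$ has diagonal $4$, entries in $[-1,\kappa]$ on grid edges, and zeros elsewhere. Thus (7) holds with the five-point Laplacian.

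Taking $y^u=y^{\sigma_u}$ shows that $\min Q\le\eta\min H$. Conversely, given $y\ge0$, choose the nearer state $\sigma_u$ in each tile and put $\delta=\max_u\|y^u-y^{\sigma_u}\|_\infty$. Then $|P(y)-H(\sigma)|\le M(2\delta+\delta^2)$, and (11) gives

$$Q(y)\ge\eta H(\sigma)+\frac{\delta^2}{2C^2}-2\eta M\delta\ \ge\ \eta H(\sigma)-2C^2\eta^2M^2=\eta\big(H(\sigma)-\tfrac12\big).$$

Therefore $\min H=\lceil(Q(0)-V)/\eta\rceil$. ∎

**4. Approximation methods below the threshold.** From now on $\kappa>1$.

**Definition 4.1.** A factor $\rho\ge1$ is *attainable* if some deterministic polynomial-time algorithm returns a number in $[V/\rho,V]$ for every $\kappa$-instance. We let $\rho(\kappa)$ be the infimum of the attainable factors.

One convex problem already improves on the factor $\kappa^2$ of Theorem 3.3.

**Theorem 4.2.** *A vector $y\ge0$ with $G(y)\ge2V/(\kappa+1)$ can be found in polynomial time. Hence $\rho(\kappa)\le(\kappa+1)/2=\omega/(4\lambda)$.*

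**Proof.** Put $t=(\kappa+1)/2$ and $\hat B=A_L+(B-A_L)/t$. Then $(A_L,\hat B,d)$ is a $1$-instance, so Theorem 3.2 yields its maximizer $\hat y$ and its value $\hat V$. For $y\ge0$ we have $y^\top\hat By\le y^\top By\le t\,y^\top\hat By$. Hence $\hat V\ge V$ and $G(\hat y/t)\ge\hat V/t$. ∎

To gain a logarithmic factor, we consider the relaxation

$$\max\ 2d^\top v-\operatorname{tr}(BX)\quad\text{subject to}\quad v\ge0,\quad X\ge0,\quad X\succeq vv^\top. \tag{12}$$

Its value is at least $V$. The rounding must meet three requirements. It must preserve the mean $v$, because $d$ may have both signs. It must control $(y_i-y_j)^2$, because $A_L$ may be nearly singular. It must also make $y_iy_j$ small when $X_{ij}$ is small.

Let $g$ be a standard Gaussian with density $\varphi$. For $T\ge1$ define

$$f(t)=\frac{(t-T)_+}{\mathbb E(g-T)_+},\qquad \Lambda=\frac{8e^3T^3}{\varphi(T)},\qquad K(r)=\mathbb E f(g)f(g'),$$

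where $g'$ is a standard Gaussian having correlation $r$ with $g$.

**Lemma 4.3.** *For $-1\le r\le1$ and $0<z\le1$,*

$$K(r)\le K(1)\le\Lambda,\qquad K(1)-K(r)\le\Lambda(1-r),\qquad K(-z)\le\frac1{eT^2z}.$$

**Proof.** We have $\varphi(T+s)=\varphi(T)e^{-Ts-s^2/2}$. Integrating over $0\le s\le1/T$ gives $\mathbb E(g-T)_+\ge\varphi(T)e^{-3/2}/(2T^2)$. Dropping the factor $e^{-s^2/2}$ gives $\mathbb E(g-T)_+^2\le2\varphi(T)/T^3$ and $\Pr(g>T)\le\varphi(T)/T$. Hence $\mathbb Ef(g)^2$ and $\mathbb Ef'(g)^2$ are both at most $\Lambda$.

If $c_j$ are the coefficients of $f$ in the orthonormal Hermite basis, then $K(r)=\sum c_j^2r^j$ and $\sum jc_j^2=\mathbb Ef'(g)^2$. The first two assertions follow, since $0\le1-r^j\le j(1-r)$.

For $0<z<1$ and $a,b\ge T$, (4) gives

$$\ln M_z(a,b)\le\frac{z^2}{2(1-z^2)}-T^2z-\frac{T^2z^2}{1-z}\le-T^2z.$$

The function $f$ is nonnegative, vanishes below $T$ and has mean one. Hence $K(-z)\le e^{-T^2z}\le1/(eT^2z)$. Finally, $K(-1)=0$. ∎

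Let $(v,X)$ be feasible for (12) and let $0<\eta<1/2$. Draw a centered Gaussian vector $\zeta$ with covariance $\Sigma$ and define $Y$ by

$$\Sigma=X-(1-\eta)vv^\top,\qquad Y_i=v_i\,f\big(\zeta_i/\sqrt{\Sigma_{ii}}\big), \tag{13}$$

with $Y_i=0$ if $v_i=0$. Note that $\eta vv^\top\preceq\Sigma\preceq X$.

**Lemma 4.4.** *The vector $Y$ satisfies $Y\ge0$, $\mathbb EY=v$ and $\mathbb E\,Y^\top BY\le R\operatorname{tr}(BX)$, where*

$$R=\frac{2\Lambda}\eta+\frac{\kappa}{eT^2(1-2\eta)}.$$

**Proof.** The first two properties are clear. The rule (13) commutes with positive diagonal scalings, so by Lemma 3.1 it suffices to treat the three forms in (9). When $v_iv_j>0$, let $r$ be the correlation of $\zeta_i$ and $\zeta_j$. When $v_iv_j=0$, the terms below that contain $r$ are absent.

For the first form, $\mathbb EY_i^2\le\Lambda v_i^2\le\Lambda X_{ii}$.

For the second, put $D=X_{ii}+X_{jj}-2X_{ij}$. Then $(v_i-v_j)^2\le D$, and

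$$2\eta v_iv_j(1-r)\le2\sqrt{\Sigma_{ii}\Sigma_{jj}}\,(1-r)\le\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij}\le D.$$

By Lemma 4.3,

$$\mathbb E(Y_i-Y_j)^2=(v_i-v_j)^2K(1)+2v_iv_j\big(K(1)-K(r)\big)\le\frac{2\Lambda}{\eta}D.$$

For the third, we estimate $\mathbb EY_iY_j=v_iv_jK(r)$ in two cases.

**Case 1.** $X_{ij}\ge\eta v_iv_j$. Then $\mathbb EY_iY_j\le\Lambda X_{ij}/\eta$.

**Case 2.** $X_{ij}<\eta v_iv_j$. Then $\Sigma_{ij}<-(1-2\eta)v_iv_j$, and so $-r\ge(1-2\eta)v_iv_j/\sqrt{X_{ii}X_{jj}}$. Lemma 4.3 gives

$$\mathbb EY_iY_j\le\frac{\sqrt{X_{ii}X_{jj}}}{eT^2(1-2\eta)}\le\frac{X_{ii}+X_{jj}}{2eT^2(1-2\eta)}.$$

Since $X_{ij}\ge0$, in both cases $\mathbb E(Y_i^2+Y_j^2+2\kappa Y_iY_j)\le R\,(X_{ii}+X_{jj}+2\kappa X_{ij})$. ∎

**Theorem 4.5.** *As $\kappa\to\infty$,*

$$\rho(\kappa)\le\frac{\kappa}{2e\ln\kappa}\Big(1+O\Big(\frac{\ln\ln\kappa}{\ln\kappa}\Big)\Big). \tag{14}$$

*With probability at least $1/2$, a feasible vector achieving such a factor is obtained from a number of samples of (13) that is independent of $n$.*

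**Proof.** Take $\eta=1/\ln\kappa$ and $T^2=2\ln\kappa-10\ln\ln\kappa$. Then $2\Lambda/\eta=O(\kappa/\ln^{5/2}\kappa)$, so $R$ has the form (14).

If $d\le0$, then $V=0$. Otherwise (8) gives a positive lower bound on $V$ of polynomial bit length. A feasible point of (12) with nonnegative value satisfies

$$\alpha\operatorname{tr}X\le\operatorname{tr}(A_LX)\le\operatorname{tr}(BX)\le2\|d\|_2\sqrt{\operatorname{tr}X},$$

so the search can be confined to an explicit bounded set. Moreover, $(\mathbf 1,\mathbf 1\mathbf 1^\top+I)$ is an interior point. For any fixed $\varepsilon>0$, the ellipsoid method [11] therefore finds a feasible point of value $V'\ge(1-\varepsilon)V$ in polynomial time. By Lemma 4.4,

$$V\ge\mathbb E\,G(Y/R)\ge\frac{2d^\top v-\operatorname{tr}(BX)}R=\frac{V'}R\ge\frac{(1-\varepsilon)V}R.$$

Returning $V'/R$, with $R$ rounded up slightly to a rational number, proves (14). Since $G\le V$, each sample satisfies $G(Y/R)\ge(1-2\varepsilon)V/R$ with probability at least $\varepsilon/R$. Taking $\varepsilon=1/\ln\kappa$ and the best of $\lceil R/\varepsilon\rceil$ samples proves the last assertion. ∎

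**5. Worst-case test problems.** We now construct two families of instances. The first matches Theorem 4.2 in order near the threshold, and the second matches Theorem 4.5.

**Test 1.** Take a graph of maximum degree three with $N$ vertices and independence number $\iota$. Put $\theta=(\kappa-1)/8$, give each vertex $u$ two variables $y_u,y'_u$, and let

$$G=\sum_u\Big[2(1+\theta)y_u+2y'_u-y_u^2-(y'_u)^2-2(1+\theta)y_uy'_u\Big]-4\theta\sum_{uv}y_uy_v,$$

where the last sum is over edges. The matrix $B$ has unit diagonal and off-diagonal row sums at most $1+7\theta<\kappa$. Thus (10) holds.

**Theorem 5.1.** *If $\mathrm P\ne\mathrm{NP}$, there is an absolute constant $c_0>0$ such that $\rho(\kappa)\ge1+c_0\frac{\kappa-1}{\kappa+3}$ for all $\kappa>1$.*

**Proof.** Consider a maximizer in Test 1. The function $G$ is strictly convex in the direction which increases $y_u$ and decreases $y'_u$ equally. Hence $y_uy'_u=0$. If $y_u=0$, then $y'_u=1$, and the terms involving this pair sum to $1$.

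If $y_u>0$, stationarity gives $y_u=1+\theta-2\theta\sum_{v\sim u}y_v$, and the terms involving the pair sum to $y_u^2$. Comparison with the choice $(0,1)$ shows that $y_u\ge1$. A neighbor with $y_v>0$ would also have $y_v\ge1$, forcing $y_u\le1-\theta$. Hence $\{u:y_u>0\}$ is independent, and $y_u=1+\theta$ on this set. Every independent set gives a feasible point of this form, so

$$V=N+s\iota,\qquad s=2\theta+\theta^2\ge(\kappa-1)/4.$$

There are constants $0<b<a<1$ for which it is NP-hard to distinguish $\iota\ge aN$ from $\iota\le bN$ in such graphs [4]. Therefore

$$\rho(\kappa)\ge\frac{1+sa}{1+sb}\ge1+(a-b)\frac s{1+s}\ge1+(a-b)\frac{\kappa-1}{\kappa+3}.\qquad∎$$

**Test 2.** Let $\ell=\lceil\ln\kappa\rceil\ge6$, and put

$$S=\kappa\ell,\qquad N=\lceil2\ln(S\ell)\rceil,\qquad q=N+2.$$

Given a unique game, index the variables by $\Omega=U_1\times[q]^m$. Draw a pair $(i,j)\in\Omega^2$ as follows. Choose $w\in U_2$ from the marginal of the edge distribution, and then two conditionally independent edges $uw$ and $u'w$. Choose $\xi,\xi'$ as in Theorem 2.2 and set

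$$i=(u,\xi\circ\pi_{uw}),\qquad j=(u',\xi'\circ\pi_{u'w}),$$

where $(\xi\circ\pi)_t=\xi_{\pi(t)}$. The pair is exchangeable, and each member is uniform on $\Omega$. Define $d$ and $B$ by

$$d^\top y=\mathbb E\,y_i,\qquad y^\top By=(1+1/\ell)\,\mathbb E\,y_i^2+\kappa\,\mathbb E\,y_iy_j.$$

The diagonal entries of $B$ exceed $1/|\Omega|$, and its off-diagonal row sums are at most $\kappa/|\Omega|$. Thus (10) holds. For fixed $\kappa$ and $m$ the construction takes polynomial time.

**Theorem 5.2.** *Assume $\mathrm P\ne\mathrm{NP}$ and $\mathrm{UG}(\beta)$, and let $\ell\ge6$. Then*

$$\rho(\kappa)\ge\frac{\beta\kappa}{eq}\cdot\frac{\ell-5}{\ell+1}=\frac{\beta\kappa}{2e\ln\kappa}\Big(1-O\Big(\frac{\ln\ln\kappa}{\ln\kappa}\Big)\Big).$$

**Proof.** Put $\varepsilon=1/(6S^2\ell)$ and take $\tau,k$ from Theorem 2.2. Apply Definition 2.1 with any sufficiently small $\delta\le\varepsilon\tau^2/(4k)$.

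**Case 1.** *The game is a Yes instance.* Let $y_{(u,\xi)}=1$ if $u\in U'$ and $\xi_{\mathcal L(u)}=1$, and let it be $0$ otherwise. For the random pair above, $y_iy_j=1$ would require $\xi_{\mathcal L(w)}=\xi'_{\mathcal L(w)}=1$, which is impossible. Also $\mathbb Ey_i=\mathbb Ey_i^2\ge(\beta-\delta)/q$. By (8),

$$V\ge\frac{\beta-\delta}{q(1+1/\ell)}. \tag{15}$$

**Case 2.** *The game is a No instance.* We first show that every $h:\Omega\to[0,1]$ satisfies

$$\mathbb E\,h_ih_j\ge\frac1e\Big(\mathbb Eh_i-\frac1{S\ell}\Big)_+^2-2\varepsilon. \tag{16}$$

Write $h^u(\xi)=h_{(u,\xi)}$, and let $g_w(\xi)$ be the conditional mean of $h^u(\xi\circ\pi_{uw})$ over the edges at $w$. Then $\mathbb Eh_ih_j=\mathbb E_w\mathbb E\,g_w(\xi)g_w(\xi')$ and $\mathbb E_w\mathbb Eg_w=\mathbb Eh_i$.

Call $w$ *bad* if $I_t^{\le k}(g_w)\ge\tau$ for some $t$, and label it with such a $t$. By convexity, the mean of $I^{\le k}_{\pi_{uw}^{-1}(t)}(h^u)$ over the edges at a bad $w$ is at least $\tau$. This influence is therefore at least $\tau/2$ with conditional probability at least $\tau/2$.

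Each $h^u$ has at most $2k/\tau$ coordinates of influence at least $\tau/2$. Label $u$ with one of them at random, and choose all undefined labels arbitrarily. The expected weight of the satisfied edges is at least $\Pr(w\text{ is bad})\,\tau^2/(4k)$. Hence $\Pr(w\text{ is bad})\le\varepsilon$, and Theorem 2.2 gives

$$\mathbb E\,h_ih_j\ge\mathbb E_w\,\Gamma(\mathbb Eg_w)-2\varepsilon.$$

For $z=1/(q-1)$ we have $z/(1-z)=1/N$. By (4), $M_z(a,b)\ge1/e$ whenever $|a|,|b|\le\sqrt N$. A standard Gaussian exceeds $\sqrt N$ in modulus with probability at most $e^{-N/2}\le1/(S\ell)$. Hence

$$\Gamma(\nu)\ge\frac1e\Big(\nu-\frac1{S\ell}\Big)_+^2.$$

The right-hand side is convex in $\nu$, so Jensen's inequality proves (16).

Now let $y\ge0$ and $\mathbb Ey_i=1$. If $\mathbb Ey_i^2\ge\kappa$, then $y^\top By\ge\kappa$. Otherwise the inequality $(t-S)_+\le t^2/(4S)$ gives $\mathbb E\min(y_i,S)\ge1-1/(4\ell)$. Applying (16) to $h=\min(y,S)/S$, we obtain

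$$\mathbb E\,y_iy_j\ge\frac1e\Big(1-\frac2\ell\Big)^2-\frac1{3\ell}\ge\frac1e\Big(1-\frac5\ell\Big).$$

In either event $y^\top By\ge\kappa(1-5/\ell)/e$. By (8),

$$V\le\frac{e}{\kappa(1-5/\ell)}. \tag{17}$$

An attainable factor smaller than the ratio of the bounds in (15) and (17) would distinguish the two cases in polynomial time. Since $\delta$ can be taken arbitrarily small and $q=2\ln\kappa+O(\ln\ln\kappa)$, the theorem follows. ∎

Neither family comes from a mesh, but both can be placed on one.

**Theorem 5.3.** *Theorems 5.1 and 5.2 remain true for instances on an $n\times n\times2$ grid whose matrices have variable coefficients and vanish outside the seven-point stencil.*

**Proof.** Both tests satisfy (10). Hence

$$y^\top By=\sum_ir_iy_i^2+\sum_{i<j}\frac{B_{ij}}\kappa\,(y_i^2+y_j^2+2\kappa y_iy_j),\qquad r_i>0. \tag{18}$$

Partition the grid into trees $\mathcal T_1,\dots,\mathcal T_n$. The tree $\mathcal T_i$ consists of the row $\{(i,j,1)\}_j$ and the column $\{(j,i,2)\}_j$, joined by the vertical edge at $(i,i)$.

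Place the terms $r_iy_i^2$ and $d_iy_i$ at the node $(i,i,1)$. Place the $(i,j)$ term of (18) on the vertical edge from $(i,j,1)\in\mathcal T_i$ to $(i,j,2)\in\mathcal T_j$. Add $M(\tilde y_a-\tilde y_b)^2$ for each tree edge $ab$, where $M>0$. This defines $\tilde B$ and $\tilde d$. Replacing $2\kappa$ by $-2$ in the brackets defines $\tilde A_L$, which is positive-definite because each tree is connected and $r_i>0$. We thus have a $\kappa$-instance, with value $\tilde V$.

Vectors that are constant on each tree show that $\tilde V\ge V$. Conversely, let $\tilde y\ge0$ satisfy $\tilde y^\top\tilde B\tilde y=1$, and let $y_i$ be its minimum on $\mathcal T_i$. Then $y^\top By\le1$, because all coefficients in (18) are nonnegative. By Cauchy–Schwarz, $\tilde y$ varies by at most $\sqrt{2n/M}$ on each tree. Hence (8) gives

$$\sqrt{\tilde V}\le\sqrt V+\|d\|_1\sqrt{2n/M}.$$

By the lower bound in (8), for each fixed $\varepsilon>0$ an $M$ of polynomial bit length ensures $\tilde V\le(1+\varepsilon)V$. Both gaps are therefore preserved up to an arbitrarily small loss. ∎

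We can now state the main result.

**Theorem 5.4.** *Assume $\mathrm P\ne\mathrm{NP}$. There are absolute constants $c_1,c_2>0$ such that, for all rational $\kappa>1$,*

$$c_1\frac{\kappa-1}{\ln(\kappa+1)}\le\rho(\kappa)-1\le c_2\frac{\kappa-1}{\ln(\kappa+1)}. \tag{19}$$

*As $\kappa\to\infty$,*

$$\frac12-o(1)\le\rho(\kappa)\,\frac{2e\ln\kappa}{\kappa}\le1+o(1). \tag{20}$$

*If the Unique Games Conjecture holds, the middle term of (20) tends to $1$. The same statements hold when the instances are restricted as in Theorem 5.3.*

**Proof.** Theorem 4.5 and Theorem 5.2 with $\beta=1/2$ give (20), and hence (19) for all $\kappa$ above an absolute constant $\kappa_0$. For $1<\kappa\le\kappa_0$, (19) follows from Theorems 4.2 and 5.1. Under the conjecture we may take $\beta=1$. The last assertion follows from Theorem 5.3. ∎

**6. Conclusions.** We have studied the weighted mid-point/width problem with a zero obstacle and independent interval entries satisfying (5). Unique solvability of its LCP is guaranteed exactly for $\lambda\ge\omega/4$, and in that range the interior penalty method of [20] converges at the rate $O(\sqrt\mu)$. For every smaller positive weight the problem is NP-hard on the five-point stencil. Assuming $\mathrm P\ne\mathrm{NP}$, we have found the order of the least relative error achievable in polynomial time over this whole range. Under the Unique Games Conjecture, the proposed semidefinite method also has the optimal leading constant.

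These results do not cover positive obstacles or correlated entries, both of which occur in the experiments of [20]. We also leave open whether the approximation lower bounds hold on the planar five-point stencil.
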